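# The Delay Limit of DICOD: A Logarithmic Law for Distributed Convolutional Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much communication delay can be tolerated by DICOD, the lock-free greedy coordinate descent of Moreau, Oudre and Vayatis. Suppose that messages are late by at most $\tau$ update times and that each worker interacts with at most $\nu$ workers, itself included. We prove that the largest restricted isometry constant which guarantees convergence is $1/(\sqrt\nu\log_2 2\tau)$, up to absolute constants. Well-conditioned dictionaries thus tolerate exponentially long delays, on signals and on images, and this cannot be improved. In particular, two identical workers with a constant delay can diverge on a single scalar atom whose frequency response is arbitrarily flat.

## 1. Delayed Messages in Convolutional Sparse Coding

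Convolutional sparse coding describes a long signal as a sum of a few shifted patterns. Distant coefficients do not interact directly, so the signal can be cut into segments handled by different workers. In DICOD (Moreau et al., 2018), each worker runs greedy coordinate descent on its segment and reports its border updates to its neighbors. There is no lock, no server and no step size.

Moreau et al. prove convergence for almost any dictionary, provided that updates interfere only in isolated pairs. To this end they assume that a message travels faster than an update is computed. They suggest that this hypothesis can be relaxed when updates do not concentrate on the borders, and they leave open the case of images split into patches. Moreau and Gramfort (2019) later handled images by adding soft locks.

It is natural to expect that a nearly orthonormal dictionary needs neither fast messages nor locks. This is true if each worker refreshes its whole segment at once (Section 2.3). For single-coordinate updates, the bounded-delay analyses that we know impose conditions which are polynomial in the delay.

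In the present paper, we show that the correct dependence is logarithmic. With restricted isometry constant $\delta$, DICOD tolerates delays up to $\exp(c/(\delta\sqrt\nu))$, and it can diverge beyond $\exp(C/(\delta\sqrt\nu))$. The diverging runs start from zero and follow the greedy rule without ties. Their speeds and delays are constant in time, and they persist when the signal is perturbed.

Section 2 describes the model and earlier work. Section 3 states the results and sketches the arguments. Complete proofs are in the supplementary material.

## 2. DICOD with Delayed Messages

**Notations.** The signal $X$ has length $T$ and $P$ channels. The dictionary has $K$ atoms $\boldsymbol D_k$ of length $W$ and unit norm. A code $Z$ has coordinates $j=(k,t)$ with $0\le t<L=T-W+1$. We write
$$\mathcal DZ=\sum_k Z_k*\boldsymbol D_k,\qquad G=\mathcal D^\top\mathcal D,\qquad B=G-I,\qquad b=\mathcal D^\top X .$$
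The restricted isometry constant $\delta_s$ is the largest spectral norm of a principal submatrix of $B$ of order at most $s$. We set $\delta_\infty=\|B\|$. When $\delta_\infty<1$, the condition number of $G$ is at most $(1+\delta_\infty)/(1-\delta_\infty)$.

### 2.1. Coordinate Descent for Convolutional Sparse Coding

For $\lambda>0$, the goal is to reach the minimum $E^*$ of
$$E(Z)=\tfrac12\|X-\mathcal DZ\|_2^2+\lambda\|Z\|_1 .$$
Let $\beta(Z)=b-BZ$ and $\mathrm{Sh}(u)=\operatorname{sign}(u)\max(|u|-\lambda,0)$. Exact minimization in coordinate $j$ adds to $Z_j$ the *proposed step*
$$\Delta_j(Z)=\mathrm{Sh}(\beta_j(Z))-Z_j .$$
This step is within $\lambda$ of the *residual* $\beta_j(Z)-Z_j=(b-GZ)_j$.

### 2.2. Workers and Delays

Worker $m\in\{1,\dots,M\}$ owns the coordinates $\mathcal C_m$ of a segment of length $L_M=L/M$. Its neighborhood $\mathcal N(m)$ consists of $m$ and the workers whose coordinates are coupled to $\mathcal C_m$ by $B$. We let $\nu$ be an upper bound on all $|\mathcal N(m)|$. For signals, one can take $\nu=1+2\lceil (W-1)/L_M\rceil$, which is at most $3$ for long segments. For images cut into a grid of patches larger than the atoms, one can take $\nu=9$.

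The code starts at $0$. At the start of an update, a worker reads its *view* $\hat Z$, made of its own past updates and the messages it has received. It then applies the step $\Delta_j(\hat Z)$ of largest magnitude over $j\in\mathcal C_m$. We denote by $Z(s)$ the sum of all the updates started at or before time $s$. The stopping tolerance is zero, and a paused worker is considered to make null updates.

Hypothesis H1 of Moreau et al. holds as soon as $\delta_2<1$. We use the following versions of their other two hypotheses, with an integer $\tau\ge1$.

**H2.** For some $A$, each worker starts an update in every time interval of length $A$.

**H3($\tau$).** The updates of a worker start at least one time unit apart. Messages between two workers arrive in the order in which they were sent. A view read at time $s$ contains all the neighbors' updates started at or before $s-\tau$, and only updates started before $s$.

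An update which is not sent to a neighbor has no effect on that neighbor's $\beta$. We may therefore count it as delivered in order.

### 2.3. Discussion

For $\lambda=0$, the theorem of Chazan and Miranker (1969) characterizes convergence under all asynchronous schedules by the spectral radius of $|B|$. Their divergent schedule may choose the coordinates and a separate delay for each entry read. Neither freedom is available in DICOD, where the choice is greedy and all the coordinates of a neighbor travel on one ordered link.

Bounded-delay analyses include Avron et al. (2015) and Carson and Ma (2026) for uniform sampling, Coleman (2026) for residual-weighted sampling, and Sun et al. (2017) for deterministic orders. Their conditions on the coupling or on the step size are polynomial in the delay. The closest lower bound is that of Cheung et al. (2018). They stall randomized coordinate descent on an ill-conditioned quadratic by choosing the reads adaptively. Our examples are arbitrarily well conditioned, and their schedule is fixed in advance.

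The map $Z\mapsto\mathrm{Sh}(\beta(Z))$ is $\delta_\infty\sqrt\nu$-Lipschitz for the norm $\max_m\|Z_{\mathcal C_m}\|_2$. If workers applied it to whole segments, then $\delta_\infty\sqrt\nu<1$ would give convergence for all delays (Bertsekas and Tsitsiklis, 1989, Chapter 6). The factor $\log\tau$ is thus the cost of updating one coordinate at a time.

Our tools come from harmonic analysis. The convergence proof uses the dyadic argument of Rademacher and Menshov, in the square-variation form of Lewko and Lewko (2012). The examples use the logarithmic growth of Hilbert-type matrices under triangular truncation (Kwapień and Pełczyński, 1970; Mathias, 1993). Oswald (1994) used this growth to bound the rate of sequential relaxation. Here we turn it into an instability that the greedy rule sustains by itself.

## 3. Limits of DICOD

**Convergence under long delays.** The first result depends only on $G$ and on the partition, so it applies to images as well as signals.

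**Theorem 1.** *Assume H3($\tau$) and*
$$\delta_{2\nu\tau}\le\frac1{16\sqrt\nu\,\log_2(2\tau)} .$$
*Then, for any coordinate selection rule, the squares of all the steps sum to at most $8(E(0)-E^*)$. With the greedy rule and H2, $E(Z(s))\to E^*$ and the distance from $Z(s)$ to the set of minimizers tends to zero.*

The corresponding bound for sequential coordinate descent is $2(E(0)-E^*)$. The theorem only involves sets of $2\nu\tau$ coordinates, so the dictionary may be overcomplete.

*Proof sketch for Theorem 1.* Cut time into windows of length $\tau$. In each window, the interference is at most of order $\delta\log_2(2\tau)$ times a product of square variations of the workers' paths. These variations could be much larger than the $\ell_2$ norm of the steps if a coordinate moved repeatedly in one direction. However, after its first update, a coordinate only follows the changes of its $\beta$. This gives a second inequality, which closes the estimate. See Appendix C.

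**Divergence with one atom.** We say that DICOD *diverges exponentially* if some worker's steps have size at least $cz^s$ at all large update times $s$, with $c>0$ and $z>1$. The code and the cost are then unbounded.

**Theorem 2.** *Let $0<\delta<1$ and let $\tau$ be an integer with $\ln(2\tau)\ge16/\delta$. There is a dictionary with $K=P=1$, $W\le20\tau$ and $\delta_\infty\le\delta$ which has the following property. Let the workers update at integer times, with every message delayed by exactly $\tau$. Then, for all $\lambda>0$, $M\ge2$ and $L_M\ge2W$, DICOD diverges exponentially on a nonempty open set of signals.*

*Proof sketch for Theorem 2.* Two neighbors each sweep $2\tau-1$ consecutive coefficients and reverse the sign of their errors. Each error profile thus has a moving jump. The autocorrelation of the atom acts across the border as a small multiple of the Hilbert transform, which turns a jump into a peak of height of order $\delta\log\tau$. The other worker's greedy rule always selects the top of this peak, and so produces a moving jump of its own. With the right delay, the two jumps amplify each other. See Appendix D.

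**Short delays and many neighbors.** Several atoms give a much better constant, as well as the dependence on $\nu$. Define
$$\Lambda_n=\frac1n\sum_{l=0}^{n-1}\frac1{\sin\frac{(2l+1)\pi}{2n}}\ \ge\ \max\Big(1,\frac2\pi\ln n\Big).$$

**Theorem 3.** *Let $n\ge1$, $h\in\{1,4,16,\dots\}$ and $1/(\sqrt h\,\Lambda_n)<\delta<1$. For all $\lambda>0$, $L_M\ge1$ and $M\ge2h$, there is a dictionary with $\delta_\infty\le\delta$ and $\nu\le4h-1$ for which DICOD diverges exponentially on a nonempty open set of signals. The workers run at unit speed, each link has a constant delay, and H3($\tau$) holds for all $\tau\ge3n/2$. If $h=1$, then $W=2$ and H3($\tau$) holds for all $\tau\ge n/2$.*

*Proof sketch for Theorem 3.* We use an orthogonal version of the Hilbert kernel, whose gain is exactly $\Lambda_n$. Two groups of $h$ workers are coupled by a Hadamard matrix. As in Chazan and Miranker's argument, a longer delay on the negative links cancels their sign. See Appendix E.

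Two workers can therefore diverge as soon as $\delta>\pi/(2\ln2\tau)$.

The case $h=1$, $n=2$ deserves a comment. Messages are then instantaneous, but the two clocks are offset by half an update, and divergence occurs for any $\delta\in(1/\sqrt2,1)$. The delay hypothesis of Moreau et al. must therefore be understood as it is used in their proof: each update interferes with at most one other. Fast communication alone does not ensure this.

Let $\delta^*(\nu,\tau)$ be the supremum of the $\delta\in[0,1]$ such that $\delta_\infty\le\delta$ guarantees convergence under H2 and H3($\tau$), with neighborhoods of size at most $\nu$.

**Corollary 4.** *For all $\nu\ge3$ and $\tau\ge2$,*
$$\frac{1}{16\sqrt\nu\,\log_2(2\tau)}\le\delta^*(\nu,\tau)\le\frac{19}{\sqrt\nu\,\log_2(2\tau)} .$$
*The same bounds hold if $\delta^*$ is defined with $\delta_{2\nu\tau}$.*

Spreading the activations uniformly in time does not remove the obstruction.

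**Corollary 5.** *Fix a dictionary of Theorem 3 with $h=1$, and fix $\lambda$ and $L_M$. Let $X$ be generated by an i.i.d. Bernoulli–Gaussian code with independent Gaussian white noise. There are $p>0$, independent of $M$, and a schedule with unit speeds and constant delays satisfying H3($\lceil n/2\rceil$), for which DICOD diverges with probability at least $1-(1-p)^{\lfloor(M-1)/4\rfloor}$.*

## 4. Conclusion

In this work, we located the convergence limit of DICOD in terms of conditioning, delay and number of neighbors, up to an absolute factor. The delay hypothesis can be relaxed exponentially for well-conditioned dictionaries, but no bound greater than one on the condition number allows it to be dropped.

The lower bounds concern worst-case dictionaries. Theorem 2 needs very long delays, and the probability $p$ in Corollary 5 may be very small. They do not cover the soft-lock variant. It remains open whether $\pi/2$ is the exact asymptotic constant for two workers.

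# Supplementary Material

## A. Cost of a Delayed Update

**Proposition A.1.** *If the step $\Delta=\Delta_j(\hat Z)$ is applied to a code $Z$ with $Z_j=\hat Z_j$, the cost changes by at most*
$$-\tfrac12\Delta^2+\Delta\,\big(B(Z-\hat Z)\big)_j .$$

*Proof.* As a function of coordinate $j$, the cost is $\hat\varphi(u)+u\,(B(Z-\hat Z))_j$ plus a constant, where $\hat\varphi(u)=u^2/2-\beta_j(\hat Z)u+\lambda|u|$. The function $\hat\varphi$ is $1$-strongly convex and is minimized at $Z_j+\Delta$. ∎

## B. Intermediate Results

For vectors $y_0,\dots,y_N$ and an integer interval $I=(u,v]\subset(0,N]$, write $y(I)=y_v-y_u$. The square variation is defined by
$$V(y)^2=\max\sum_I\|y(I)\|_2^2,$$
where the maximum is over families of disjoint intervals. The following properties are immediate.

- $V$ is a seminorm, and deleting or repeating terms does not increase it.
- If the coordinates are split into blocks, $V^2$ is at most the sum of the $V^2$ of the blocks.
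- If $y$ is cut into two pieces $y',y''$ sharing one term, then $V(y)^2\le2V(y')^2+2V(y'')^2$.

**Lemma B.1.** *Let $N\le\tau$ and $\ell=\log_2(2\tau)$, and let $y[j]$ be the sequence of $j$-th coordinates of $y$. Then*
$$\sum_jV(y[j])^2\le2\ell^2V(y)^2, \tag{1}$$
$$\Big|\sum_{i=1}^N\langle x_i-x_{i-1},\,y_i-y_0\rangle\Big|\le\ell\,V(x)V(y). \tag{2}$$

*Proof.* The dyadic intervals $(a2^p,(a+1)2^p]\subset(0,N]$ have at most $\ell$ different lengths, and those of a given length are disjoint. Every interval is a disjoint union of at most $2\ell$ of them. By Cauchy–Schwarz, $V(y[j])^2\le2\ell\sum_{I\text{ dyadic}}y[j](I)^2$. Summing over $j$ gives (1).

For (2), split $(0,i]$ according to the binary expansion of $i$. The interval $I=(2a2^p,(2a+1)2^p]$ is used exactly when $(2a+1)2^p\le i<(2a+2)2^p$. These values of $i\le N$ form an interval $I'$, so the sum equals $\sum_p\sum_a\langle x(I'),y(I)\rangle$. For fixed $p$, the $I$ are disjoint and so are the $I'$. Each $p$ thus contributes at most $V(x)V(y)$ in absolute value. ∎

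**Lemma B.2.** *Let $\gamma,z>1$. Let the numbers $u_i^m$ be indexed by workers $m$ and by their update times $i\ge i_0$. Suppose that $|u_i^m-cz^i|\le\eta'$ for $i<i_1$. Suppose also that each $u_i^m$ with $i\ge i_1$ is within $\eta$ of a combination $\sum_{j<i,\,m'}w_{j,m'}u_j^{m'}$, where*
$$w_{j,m'}\ge0,\qquad\sum w_{j,m'}=\gamma,\qquad\sum w_{j,m'}z^j=z^i .$$
*Then, for as long as this recursion holds,*
$$|u_i^m-cz^i|\le\Big(\eta'+\frac\eta{\gamma-1}\Big)z^{i-i_0}.$$

*Proof.* Put $\zeta=\eta/(\gamma-1)$. The stronger bound $(\eta'+\zeta)z^{i-i_0}-\zeta$ holds for $i<i_1$. It propagates by induction because $-\gamma\zeta+\eta=-\zeta$. ∎

**Lemma B.3** (classical). *The function $f(\varphi)=\sum_{j=0}^{\tau-1}\frac{\sin(2j+1)\varphi}{2j+1}$ satisfies $|f|\le1$.*

*Proof.* By symmetry, take $\varphi\in[0,\pi/2]$. The arches of $f'(\varphi)=\sin(2\tau\varphi)/(2\sin\varphi)$ alternate in sign and decrease in area, so $0\le f\le f(\pi/2\tau)$. The points $x_j=(2j+1)\pi/2\tau$ are symmetric about $\pi/2$. Since $\sin x\le4x(\pi-x)/\pi^2$ on $[0,\pi]$,
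$$f\Big(\frac\pi{2\tau}\Big)=\frac\pi{4\tau}\sum_{j=0}^{\tau-1}\frac{\pi\sin x_j}{x_j(\pi-x_j)}\le1 .\qquad∎$$

## C. Proof of Convergence (Theorem 1)

Write $\delta=\delta_{2\nu\tau}$, $\ell=\log_2(2\tau)$ and $\kappa=\ell\delta\sqrt\nu\le1/16$. Take all start times positive. Order the updates by start time, breaking ties arbitrarily. Window $q\ge1$ is the time interval $((q-1)\tau,q\tau]$.

**One worker in one window.** Worker $m$ makes $N\le\tau$ updates in window $q$, with coordinates $j_1,\dots,j_N$ and steps $\Delta^1,\dots,\Delta^N$. Let $x_0,\dots,x_N$ be the successive values of its block. Set $V_{m,0}=0$ and
$$Y_{m,q}^2=\sum_i(\Delta^i)^2,\qquad V_{m,q}=V(x),\qquad U_{m,q}^2=2\sum_{m'\in\mathcal N(m)}\big(V_{m',q-1}^2+V_{m',q}^2\big).$$

Let $\hat Z^i$ be the view used by the $i$-th update, and let $Z^i$ be the true code just before that update. Put $\hat Z^0=Z^0=Z((q-2)\tau)$. We restrict all these vectors to the blocks of $\mathcal N(m)$.

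By H3($\tau$), each block of either sequence moves forward along the path followed by its owner in windows $q-1$ and $q$. Both sequences therefore have variation at most $U_{m,q}$. Their increments are supported on the at most $2\nu\tau$ coordinates updated by $\mathcal N(m)$ in these two windows. This set contains $J=\{j_1,\dots,j_N\}$. Writing $B_J$ for the rows of $B$ indexed by $J$, we get
$$V\big((B_J\hat Z^i)_i\big)\le\delta U_{m,q},\qquad V\big((B_JZ^i)_i\big)\le\delta U_{m,q}. \tag{3}$$

**Bound on the variation.** Take a family of disjoint intervals $I$. If coordinate $j$ is updated in $I$, first at index $f$ and last at index $g$, then
$$x[j](I)=\Delta^f+\mathrm{Sh}(\beta_j(\hat Z^g))-\mathrm{Sh}(\beta_j(\hat Z^f)).$$
Different pairs $(I,j)$ have different indices $f$. For fixed $j$, the intervals $(f,g]$ are disjoint. Since $\mathrm{Sh}$ is $1$-Lipschitz, Minkowski's inequality, (1) and (3) give
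$$V_{m,q}\le Y_{m,q}+\sqrt2\,\ell\delta\,U_{m,q}. \tag{4}$$

**Bound on the interference.** Apply (2) to $y_i=B_J(Z^i-\hat Z^i)$ and to the restriction of $x$ to $J$. Since $y_0=0$, (3) gives
$$\sum_i\Delta^i\big(B(Z^i-\hat Z^i)\big)_{j_i}\le2\ell\delta\,V_{m,q}U_{m,q}. \tag{5}$$

**Summation.** Fix $\bar q$. Let $\mathcal Y,\mathcal V,\mathcal U$ be the $\ell_2$ norms of the three arrays over all $m$ and all $q\le\bar q$. The neighbor relation is symmetric, so $\mathcal U\le2\sqrt\nu\,\mathcal V$. Then (4) gives $\mathcal V\le\mathcal Y/(1-2\sqrt2\kappa)$. By Proposition A.1, (5) and Cauchy–Schwarz,
$$E(Z(\bar q\tau))-E(0)\le-\frac{\mathcal Y^2}2+\frac{4\kappa\,\mathcal Y^2}{(1-2\sqrt2\kappa)^2}\le-\frac{\mathcal Y^2}8 .$$
Letting $\bar q\to\infty$ proves the first claim.

**Convergence.** The steps tend to zero and $\lambda\|Z(\bar q\tau)\|_1\le E(0)$, so $Z(s)$ is bounded. By H2 and H3($\tau$), the next view of worker $m$ after time $s$ differs from $Z(s)$, on $\mathcal N(m)$, by a bounded number of vanishing steps. By the greedy rule, all the steps proposed on $\mathcal C_m$ in that view tend to zero.

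Every limit point $\bar Z$ therefore satisfies $\Delta_j(\bar Z)=0$ for all $j$, which is the optimality condition for $E$. The conclusion follows by compactness. ∎

## D. Proof of Divergence with One Atom (Theorem 2)

Let $r=\tau-1$, $n=2\tau-1$ and $\gamma=1+\varepsilon$, with $\varepsilon>0$ small. The constants in $O(\cdot)$ depend only on $\tau$. Multiplying $X$ and $\lambda$ by the same positive factor rescales the run, so we may take $\lambda=\varepsilon^3$.

### D.1. The Atom

For $q\in\mathbb Z$, define
$$F(q)=\theta\sum_{j=|q|}^{r}\frac1{2j+1},$$
where $\theta$ is chosen so that $F(0)=1/2$. Then $\theta\le1/\ln(2\tau+1)$, and $F(q)=0$ for $|q|>r$. Set
$$\Phi_\infty(q)=\sum_{l\in\mathbb Z}(-1)^lF(q-ln),\qquad \Phi(q)=\sum_{l=-2}^{1}(-1)^lF(q-ln).$$
The summands have disjoint supports, which gives the following facts.

- $\Phi_\infty(q+n)=-\Phi_\infty(q)$, and $\Phi_\infty$ decreases from $1/2$ to $-1/2$ on $[0,n]$.
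- $|\Phi_\infty(q)|\le1/2-\theta$ unless $n$ divides $q$.
- $\Phi=\Phi_\infty$ on $[-2n,n]$, and $\Phi(-n-q)=-\Phi(q)$.
- $|\Phi(q)|\le1/2$ and $|\Phi(q)+\Phi(q-n)|\le1/2$ for all $q$.

Hence the kernel
$$\psi(q)=\Phi(q-\tau)-\Phi(q-\tau+1)$$
is even and supported in $[-2n,2n]$, with $\psi(0)=-2F(r)<0$. By Lemma B.3, the Fourier transform of $F(q)-F(q+1)$ has modulus at most $2\theta$. That of $\psi$ therefore has modulus at most $8\theta$.

Consider the even sequence
$$\mathcal S[t]=\mathbf 1_{t=0}-\gamma\psi(t-8n)-\gamma\psi(t+8n).$$
Its Fourier transform is within $16\gamma\theta$ of $1$, and $16\gamma\theta\le\delta<1$ for small $\varepsilon$. The Fejér–Riesz theorem states that a nonnegative cosine polynomial is the squared modulus, on the unit circle, of a real polynomial of the same degree. So $\mathcal S$ is the autocorrelation of a real unit-norm atom of length $W=10n+1$.

For this atom, $G_{tt'}=\mathcal S[t-t']$ and $\delta_\infty\le\delta$. In particular, $G$ is invertible and the map $X\mapsto b$ is onto.

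### D.2. The Moving Jump

Call the indices in $[-r,-1]$ *starters*, those in $[0,n-1]$ *cyclic*, and both kinds *active*. For $i\ge0$, put $k_i=i\bmod n$ and $\sigma_i=(-1)^{\lfloor i/n\rfloor}$. For $-\tau\le i<0$, put $k_i=i$ and $\sigma_i=1$. Define sequences $e^{(i)}$ as follows, with value zero where none is specified.

- For $-\tau\le i<0$, $e^{(i)}$ equals $-1$ on $(i,-1]$ and $-1/2$ on $[0,n-1]$.
- For $i\ge0$, $e^{(i)}$ equals $\sigma_i/2$ on $[0,k_i]$ and $-\sigma_i/2$ on $(k_i,n-1]$.

Summation by parts gives
$$(\psi*e^{(i)})_p=\sigma_i\Big[\Phi(p-\tau-k_i)-\tfrac12\Phi(p-r)-\tfrac12\Phi(p-r-n)\Big].$$
For active $p$, the three arguments lie in $[-2n,n]$ and the last two terms cancel. Therefore
$$(\psi*e^{(i)})_p=\Phi_\infty(p-\tau-i)\ \text{ for active }p,\qquad|(\psi*e^{(i)})_p|\le\tfrac34\ \text{ for all }p. \tag{6}$$

### D.3. The Signal

Take four consecutive zones of length $8n$, two on each side of a border between two workers. Index each zone by $p\in[-4n,4n)$. Only the active indices of the two inner zones will be updated, and we call all other coordinates inactive.

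Let $x^\circ=-e^{(-\tau)}-\varepsilon\mathbf 1_0$. Let $Z^\circ$ equal $x^\circ$ in both inner zones and $0$ elsewhere. Define $b^\circ=GZ^\circ$, except on the starters of the inner zones, where we set $b_p^\circ=1+\varepsilon^2|p|$. We consider all signals with $\|b-b^\circ\|_\infty<\lambda$. They form a nonempty open set.

Put $c=b-GZ^\circ$. By (6), $c_p=-\Phi_\infty(p)+O(\varepsilon)$ on the starters, while $|c_p|<\lambda$ elsewhere.

Suppose that only active coordinates have been updated so far. Let $x$ be a worker's inner zone and $y$ its view of the other inner zone. Its residuals are
$$\rho_p=c_p-(x-x^\circ)_p+\gamma\big(\psi*(y-x^\circ)\big)_p \tag{7}$$
in its inner zone, and $c_p+\gamma(\psi*(x-x^\circ))_p$ in its outer zone. Outside the four zones, all proposed steps are zero.

### D.4. The Run

Number the update times $i=-r,-r+1,\dots$. We show by induction that both workers select index $k_i$ at time $i$.

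**Times $i<0$.** No message has arrived. An unused starter has residual $1+\varepsilon^2|p|+O(\varepsilon^3)$, and a used one proposes a null step. A cyclic index has residual
$$x_p^\circ+\gamma\Phi_\infty(p)+\gamma\varepsilon\psi(p)+O(\varepsilon^3).$$
Its magnitude is at most $1-\varepsilon/2+O(\varepsilon^3)$ for $p=0$, and at most $1-\theta+O(\varepsilon)$ otherwise. By (6), inactive residuals have magnitude at most $3/4+O(\varepsilon)$. The greedy rule therefore selects starter $i$ and sets it to $1+O(\varepsilon^2)$.

**Times $i\ge0$.** Write the value assigned at time $i$ as $x^\circ_{k_i}+\sigma_iv_i$, and let $v'_i$ be the same quantity for the other worker. For $-n\le i<0$, put $v_i=v_i'=x^\circ_{i+n}$, which encodes the initial zeros.

Let $w_l=\Phi_\infty(l)-\Phi_\infty(l+1)$ for $0\le l<n$. These weights are nonnegative and sum to $1$. Define $z\in(1,\gamma]$ by $\gamma\sum_lw_lz^{-\tau-l}=1$.

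As long as the claimed selections are made, (7) gives
$$\sigma_iv_i=\gamma\big(\psi*(y-x^\circ)\big)_{k_i}+O(\varepsilon^3).$$
For $i<r$, only starters have been received, and (6) gives $v_i=1/2+O(\varepsilon)$.

For $i\ge r$, all the starters have been received, and $y-x^\circ=O(\varepsilon^2)$ on them. For $i-\tau-n<j\le i-\tau$, the entry of $y-x^\circ$ at index $j\bmod n$ is $(-1)^{\lfloor j/n\rfloor}v'_j$. By antiperiodicity of $\Phi_\infty$,
$$v_i=\gamma\sum_{l=0}^{n-1}w_l\,v'_{i-\tau-l}+O(\varepsilon^2),$$
with an error bound independent of $i$. Lemma B.2 then gives $v_i,v_i'=z^i(1/2+O(\varepsilon))$, uniformly in $i$.

Now suppose that the selections are as claimed before time $i$. The values involved in (7) are at most $2n$ time units old, and $z=1+O(\varepsilon)$. Hence
$$x-x^\circ=z^i\big(e^{(i-1)}+O(\varepsilon)\big),\qquad y-x^\circ=z^i\big(e^{(i-\tau)}+O(\varepsilon)\big).$$
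By (6) and (7), the normalized residuals $z^{-i}|\rho_p|$ take the following values, up to $O(\varepsilon)$.

| Coordinate | Normalized residual |
|---|---|
| cyclic, $p=k_i$ | $\frac12+\frac12=1$ |
| cyclic, $p\ne k_i$ | at most $\frac12+(\frac12-\theta)$ |
| starter | at most $z^{-i}(\frac12-\theta)+\frac12$ |
| inactive | at most $\frac34$ |

For small $\varepsilon$, index $k_i$ is thus the unique greedy choice, which completes the induction. The step has size $z^i(1+O(\varepsilon))$. ∎

## E. Proofs of Theorem 3 and of the Corollaries

The bound $\Lambda_n\ge1$ is clear. By symmetry of the terms and $\sin x\le x$, we also have $\Lambda_n\ge\frac4\pi\sum_{l<\lfloor n/2\rfloor}\frac1{2l+1}\ge\frac2\pi\ln n$.

We will choose $\gamma>1$ close to $1$, then $R\ge4$ large, then $\lambda$ small. As before, rescaling recovers any value of $\lambda$.

### E.1. The Schedule and the Gram Matrix

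Split $2h$ consecutive workers into two groups of size $h$. Let $Q$ be the Kronecker power of $\mathbf 1\mathbf 1^\top-2I_4$ of order $h$, with $Q=(1)$ if $h=1$. This matrix is symmetric, has entries $\pm1$ and norm $\sqrt h$, and all its rows have the same number of negative entries. Below, $m$ and $m'$ belong to different groups, and $Q_{mm'}$ is the entry indexed by their ranks in their groups.

Let $d=(n+1)/2$. From time $-3n$ on, the first group updates at the times in $\mathbb Z$ and the second at the times in $d+\mathbb Z$. An update of $m'$ is seen by $m$ once its age reaches
$$d_{mm'}=\begin{cases}d&\text{if }Q_{mm'}=1,\\ d+n&\text{if }Q_{mm'}=-1.\end{cases}$$
Any other workers update at integer times, and all other links have delay $1$. At a reading time of $m$, an unseen update of $m'$ has age at most $d_{mm'}-1$. So H3($\tau$) holds in the stated ranges.

For $q\in d+\mathbb Z$, let
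$$\chi(q)=-\frac1{n\cos(\pi q/n)}.$$
This function is even and satisfies $\chi(q+n)=-\chi(q)$. The values $\chi(d+l)$, $0\le l<n$, are positive and sum to $\Lambda_n$, and $\chi(d)$ is a largest one. Summing a geometric series gives
$$\chi(q)=\frac1{\mathrm in}\sum_{l=0}^{n-1}\exp\big(\mathrm i\pi(2l+1)(q-n/2)/n\big).$$
On $n$ points with unit spacing, the vectors $k\mapsto n^{-1/2}e^{\mathrm i\pi(2l+1)k/n}$ form an orthonormal basis. Therefore the matrix $(\chi(k-k'))$, with $k\in\mathbb Z\cap[0,n)$ and $k'\in(d+\mathbb Z)\cap[0,n)$, is orthogonal.

Put $a=\gamma/(h\Lambda_n)$ and define $z\in(1,\gamma]$ by
$$a\sum_{m'}\sum_{l=0}^{n-1}\chi(d+l)\,z^{-d_{mm'}-l}=1. \tag{8}$$
This equation is the same for all $m$. Its terms with $l=0$ sum to at least $\gamma^{-2n}/n$. We fix $\gamma$ such that
$$a\sqrt h<\delta\qquad\text{and}\qquad\omega:=\gamma^n\big(1-\gamma^{-2n}/n\big)<1 .$$

Give each worker $4n$ coordinates, labeled by its update times in $[-3n,n)$. Negative labels $j$ are *starters* and the other labels $k$ are *cyclic*. Define a symmetric matrix $B^\circ$ by
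$$B^\circ_{(m,k),(m',k')}=-aQ_{mm'}\chi(k-k'),$$
$$B^\circ_{(m,k),(m',j)}=-aQ_{mm'}\chi(k-j)\,\frac{z^j}{R|j|}\quad\text{if }j>k-n-d_{mm'},$$
with all other entries zero, apart from the transposed ones. Then $\|B^\circ\|\le a\sqrt h+O(1/R)\le\delta$ for large $R$.

### E.2. The Dictionary and the Signal

Write $I+B^\circ$ as the Gram matrix of unit vectors $\xi_\alpha\in\mathbb R^{8hn}$. Choose a position $t_m$ in the segment of each of the $2h$ workers, with $t_1$ last in its segment and $t_{2h}$ first in its segment. Set $W=t_{2h}-t_1+1$. Then $W-1\le(2h-1)L_M$, so $\nu\le4h-1$, and $W=2$ when $h=1$.

For a label $\alpha$ of worker $m$, let the atom $\boldsymbol D_\alpha$ equal $\xi_\alpha$ at position $t_{2h}-t_m$ and zero elsewhere. Each coordinate of the code then contributes to a single sample of the signal. So $G$ is block diagonal, with one block per sample, and each block is a principal submatrix of $I+B^\circ$. Hence $\delta_\infty\le\delta$. The block of sample $t_{2h}$ is $I+B^\circ$ itself, with the intended owners.

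Let $b^\circ$ equal $R|j|$ on the starters of that block and zero everywhere else. We consider the nonempty open set of signals with $\|b-b^\circ\|_\infty<\lambda$. For these signals, all the other blocks stay at zero.

### E.3. The Run

At negative times, an unused starter $j$ proposes a step within $2\lambda$ of $R|j|$, and a used one proposes zero. The cyclic proposals are bounded independently of $R$. For large $R$, each worker thus selects starter $j$ at time $j$. Write its step as $R|j|z^{-j}u_j^m$. Then $|u_j^m-z^j|\le\lambda$.

For $i\ge0$, let $k_i=i-n\lfloor i/n\rfloor$ and $\sigma_i=(-1)^{\lfloor i/n\rfloor}$. We show by induction that worker $m$ selects $k_i$ at time $i$, and we write its step as $\sigma_iu_i^m$.

Each cyclic coordinate is $k_{i'}$ for exactly one $i'=i+g$ with $0\le g<n$. Its residual was within $\lambda$ of zero just after its update at time $i'-n$, or initially if $i'<n$. Since then, it has been changed by the updates of the workers $m'$ made at the times $j$ with
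$$i'-n-d_{mm'}<j\le i-d_{mm'}.$$
When $i'<n$, the lower limit comes from the definition of $B^\circ$.

Write $j=i'-d_{mm'}-l$, so that $g\le l<n$. Each such update, whether on a starter or not, changes $\sigma_{i'}$ times the residual by
$$aQ_{mm'}\chi(i'-j)\,u_j^{m'}=a\chi(d+l)\,u_j^{m'}.$$
Thus $\sigma_{i'}$ times the proposed step is within $2\lambda$ of
$$a\sum_{m'}\sum_{l=g}^{n-1}\chi(d+l)\,u^{m'}_{i'-d_{mm'}-l}. \tag{9}$$

The case $g=0$ at earlier times, together with (8) and Lemma B.2, gives $u_j^m=z^j(1+O(\lambda))$ for all $j<i$. The constant is independent of $i$ and $R$. We can now compare the proposals at time $i$.

- Coordinate $k_i$ proposes a step of size $z^i(1+O(\lambda))$.
- For the other cyclic coordinates, the terms $l=0$ are missing from (9). Their proposals have size at most $z^i(\omega+O(\lambda))$.
- All cyclic values have size at most $2z^{i+1}/(z-1)$, and they are coupled to the starters by entries of order $1/R$. For large $R$, every starter proposes a step of size at most $z^i/2$.

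For small $\lambda$, coordinate $k_i$ is the unique greedy choice. This completes the induction and proves Theorem 3. ∎

### E.4. Proof of Corollary 4

The lower bound is Theorem 1, since $\delta_{2\nu\tau}\le\delta_\infty$. For the upper bound, let $h$ be the largest power of $4$ with $4h-1\le\nu$, and let $n=\lfloor2\tau/3\rfloor$. Theorem 3 gives $\delta^*\le1/(\sqrt h\,\Lambda_n)$, a bound which is trivial when it equals $1$. Moreover, $\sqrt\nu\le4\sqrt h$ and $2\tau\le5n$. Hence
$$\delta^*\sqrt\nu\,\log_2(2\tau)\le4\Big(\log_25+\frac\pi{2\ln2}\Big)<19 .$$
Both arguments also apply when $\delta^*$ is defined with $\delta_{2\nu\tau}$. ∎

### E.5. Proof of Corollary 5

For $h=1$, the dictionary does not depend on the chosen border. Let the odd workers use the clock $\mathbb Z$ and the even workers the clock $d+\mathbb Z$, with delay $d$ on all links.

For each $q\ge1$ with $4q<M$, the coordinates of workers $4q-1$ and $4q$ contribute only to the samples in $[(4q-2)L_M,\,4qL_M]$. Since $G$ has one block per sample, the proof above shows that this pair diverges whenever these samples lie in a fixed nonempty open set, whatever the rest of the signal is.

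The interior samples of $X$ are independent and identically distributed, because they involve disjoint sets of coefficients. The noise gives them an everywhere positive density. The $\lfloor(M-1)/4\rfloor$ events above are therefore independent and have the same probability $p>0$. ∎
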